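# Solvability for All Continuous Costs Implies Stability of Multistage Stochastic Decision Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Multistage problems with decision-dependent probability measures and merely Borel data are studied. A finite-horizon problem with finite value and costs bounded below is shown to be solvable under all small continuous cost perturbations exactly when it is stable under lower semicontinuous pointwise convergence of small perturbations. The models which are solvable for all bounded continuous costs are then determined, under a nondegeneracy assumption that holds for every unconstrained model with at least two decisions per stage. They are the models whose constraints are compact-valued and upper semicontinuous, and whose kernels are weakly continuous, outside sets of states of uniformly small probability. This converse to the existence theorems of Schäl and Balder also holds for stationary discounted models. Finally, for unconstrained finite-horizon models of this kind, a slowly refined empirical scenario tree is strongly consistent for all bounded continuous costs and continuous constraints at once. The data are independent trajectories from an unknown strategy whose densities are bounded away from zero and infinity.

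## 1 Introduction

In a multistage decision problem a state is observed, a decision is taken, and the next state is drawn from a distribution that depends on both. The costs and distributions are seldom known exactly, so an approximate problem is solved in place of the true one. This raises two questions. Does the true problem have an optimal strategy? Do the values and solutions of the approximate problems approach those of the true one?

Both questions are usually answered by assuming continuity. Schäl [18, 19] proved existence for kernels which are weakly continuous in state and decision, or setwise continuous in the decision; see [8] for noncompact constraint sets. Balder [4, 5] needed weak continuity only outside sets which have small probability under all strategies. Dufour and Genadot [7] extended his theory to unbounded returns.

The basic stability theorem is due to Langen [13]; see [12] for later developments. Convergence of quantized and estimated models is known for kernels that are at least weakly continuous [11, 17, 21]. If the probabilities do not depend on the decisions, the nested distance [15, 16] provides the appropriate topology [2], and consistent estimation requires no continuity [3]. Mänz and Vogel [14] asked where continuity in the states is really needed when the probabilities do depend on the decisions, and they weakened Langen's sufficient conditions.

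We show that the continuity needed for stability is already forced by the existence of optimal strategies. The data are only assumed to be Borel measurable.

- **A single problem.** Let the horizon and the value be finite, the costs bounded below, and $\delta>0$. The problem is solvable under all continuous cost perturbations of size less than $\delta$ if and only if its value is stable under Langen's convergence of perturbations of that size. Stability of the solutions is equivalent to both (Theorem 1).
- **A whole model.** Suppose that the constraints leave a real choice at each stage, in the sense of assumption (A) below. Then solvability for all bounded continuous costs, stability under approximation of the costs, compactness of the set of strategic measures, and a Lusin property of Balder's type are equivalent (Theorem 2, Corollary 2). Solvability and the Lusin property are also equivalent for stationary discounted models satisfying (A) (Theorem 3).
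- **Estimated probabilities.** Every unconstrained finite-horizon model with the Lusin property can be recovered from sufficiently exploratory, independent trajectories by a slowly refined scenario tree (Theorem 4). The kernels may be discontinuous everywhere. No rate of convergence is claimed.

Sufficiency of the Lusin property for existence is essentially Balder's result. Its necessity is, to our knowledge, new. Several ideas are borrowed. The passage from attainment to monotone continuity is familiar from James' theorem and from risk measures [10], and we carry it out with Simons' inequality [20]. Lemma 2 follows ideas from Fuglede's theory of capacities [9]. That decisions can detect conditional distributions is known from optimal stopping [2]. The scenario tree is a version with decisions of the adapted empirical measure [3].

Section 2 introduces the model. Section 3 proves the stability theorem for general linear problems over measures. Section 4 derives the continuity conditions, and Section 5 treats estimated models.

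## 2 Mathematical Model

A Borel space is a Borel subset of a Polish space, with the relative topology. We embed each Borel space $Z$ homeomorphically as a Borel subset of a compact metric space $\hat Z$ and use the metric of $\hat Z$. Products and finite disjoint unions are embedded componentwise. Convergence of measures is weak convergence. For measures on $Z$ whose limit is carried by $Z$, convergence on $Z$ and on $\hat Z$ are the same. We write $\mu(f)=\int f\,d\mu$ and $\|f\|=\sup|f|$, and $\mathcal P(Z)$ is the set of probability measures on $Z$.

We use the Jankov–von Neumann theorem [6, Proposition 7.49]: the projection $\operatorname{pr}\Gamma\subset X$ of a Borel set $\Gamma\subset X\times Y$ is analytic, and $\Gamma$ has a universally measurable selection on it. In particular, for every finite measure $\nu$ on $X$, the restriction of $\nu$ to $\operatorname{pr}\Gamma$ is the marginal of a measure carried by $\Gamma$.

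A *model* with horizon $m$ consists of

- Borel spaces $\mathbb S_1,\dots,\mathbb S_{m+1}$ of states and $\mathbb A_1,\dots,\mathbb A_m$ of decisions;
- constraint multifunctions $D_k:\mathbb S_k\to2^{\mathbb A_k}$, whose graphs $\operatorname{gr}D_k$ are Borel and admit Borel selections;
- an initial distribution $\nu_1$ and Borel kernels $P_k(ds_{k+1}\mid s_k,x_k)$.

The history-dependent model of [14] is obtained by taking the history as the state.

A strategy draws $x_k$ from a Borel kernel given the history. It is *admissible* if $x_k\in D_k(s_k)$ almost surely for all $k$. A randomized strategy is a deterministic function of the history and of independent uniform variables. By Fubini's theorem, randomization therefore affects neither the optimal value nor its attainment.

Let $T$ be the disjoint union of the spaces $T_k=\mathbb S_k\times\mathbb A_k\times\mathbb S_{k+1}$. The *flow* of an admissible strategy is the measure $\mu=(\mu_1,\dots,\mu_m)$ on $T$, where $\mu_k$ is the law of $(s_k,x_k,s_{k+1})$. Let $\Pi$ be the set of flows. A *cost* is a Borel function $c:T\to(-\infty,\infty]$ which is bounded below. The expected total cost is $\mu(c)$, and the optimal value is
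$$v(c)=\inf_{\mu\in\Pi}\mu(c).$$

**Lemma 1.** *A measure $\mu$ on $T$ is a flow if and only if the following hold.*

*(F1) $\mu_k=\lambda_k\otimes P_k$, where $\lambda_k$ is carried by $\operatorname{gr}D_k$.*

*(F2) The $\mathbb S_1$-marginal of $\mu_1$ is $\nu_1$, and the $\mathbb S_{k+1}$-marginals of $\mu_k$ and $\mu_{k+1}$ agree for $k<m$.*

*Proof.* Necessity is clear. Conversely, disintegrate $\lambda_k$ with respect to the state and use the resulting kernel as the $k$-th decision rule. By induction on $k$, this strategy has flow $\mu$. □

In particular $\Pi$ is convex. Let $M_k$ and $\Lambda_k$ be the sets of laws of $s_k$ and of $(s_k,x_k)$ under admissible strategies. Then $\Lambda_k$ consists of all probability measures on $\operatorname{gr}D_k$ whose marginal lies in $M_k$.

## 3 Stability of Linear Problems over Measures

In this section $T$ is any Borel space, $m>0$, and
$$\Pi=\{\mu\ge0:\ \mu(T)=m,\ \ \mu(h)\le0\ \text{ for all }h\in H\}. \tag{1}$$
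Here $H$ is an arbitrary family of Borel functions, each bounded below. Costs and values are defined as before.

Conditions (F1) and (F2) prescribe integrals of bounded Borel functions, and constants can be absorbed because the mass is fixed. Hence the set of flows has the form (1). For randomized strategies, expectation constraints and probabilistic constraints may be added to $H$.

The following notion is taken from [13, 14]. We use it with respect to all variables.

**Definition 1.** *Functions $u^n$ converge lower semicontinuously pointwise to $u$, written $u^n\xrightarrow{l\text{-}p}u$, if $u^n(z)\to u(z)$ for all $z$, and $\liminf u^n(z_n)\ge u(z)$ whenever $z_n\to z$.*

Every increasing sequence of lower semicontinuous (l.s.c.) functions converges in this sense. Conversely, let $u^n\xrightarrow{l\text{-}p}u$ with $\|u^n\|\le r$, and put
$$g^n(z)=\inf\{u^j(y)+n\,d(y,z):\ j\ge n,\ y\in T\}.$$
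These functions are continuous, and
$$\|g^n\|\le r,\qquad g^n\le u^n,\qquad g^n\uparrow u. \tag{2}$$
Indeed, nearly minimizing points $y$ tend to $z$, which gives $\lim g^n(z)\ge u(z)$. The other assertions are immediate. In particular $u$ is l.s.c.

We need Simons' inequality [20]. Let $(f_n)$ be a uniformly bounded sequence of real functions on a set $X$. Suppose that $\sum t_nf_n$ attains its supremum whenever $t_n\ge0$ and $\sum t_n=1$. Then
$$\sup_X\limsup_n f_n\ \ge\ \inf\Big\{\sup_Xf:\ f\text{ a finite convex combination of the }f_n\Big\}. \tag{3}$$

**Theorem 1.** *Let $\Pi$ have the form (1), let $c$ be a cost with $v(c)<\infty$, and let $0<\delta\le\infty$. The following are equivalent.*

*(i) For every continuous $u$ with $\|u\|<\delta$, the cost $c+u$ has a minimizer in $\Pi$.*

*(ii) If $u^n$ are Borel, $\sup_n\|u^n\|<\delta$ and $u^n\xrightarrow{l\text{-}p}u$, then $v(c+u^n)\to v(c+u)$.*

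*(iii) For $u^n,u$ as in (ii), every sequence $\mu^n\in\Pi$ with $\mu^n(c+u^n)-v(c+u^n)\to0$ has a subsequence converging to a minimizer for $c+u$.*

*Proof.* (i)⇒(ii). Dominated convergence gives $\limsup v(c+u^n)\le v(c+u)$. For the other inequality let $r=\sup_n\|u^n\|$ and take $g^n$ as in (2). For any cost $c+w$ with $\|w\|\le r$, the minimization may be restricted to
$$X=\{\mu\in\Pi:\ \mu(c)\le v(c)+2mr+1\}.$$
The functions $f_n(\mu)=-\mu(c+g^n)$ are uniformly bounded on $X$. Their infinite convex combinations attain their suprema by (i), since $\sum t_ng^n$ is continuous and has norm at most $r$. As $(f_n)$ decreases, each finite convex combination majorizes some $f_n$. Hence (3) yields
$$v(c+u)\le\lim v(c+g^n)\le\liminf v(c+u^n).$$

(ii)⇒(iii). Put $\bar c=c+u$. After adding a constant to $c$ we may assume $\bar c\ge0$. Choose $\eta>0$ with $\sup_n\|u^n\|+\eta<\delta$, and pass to a subsequence with $\mu^n\to\mu$ on $\hat T$. We claim that
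$$v(\bar c+w)\le v(\bar c)+\mu(w)\qquad\text{for all Borel $w$ on $\hat T$ with }\|w\|\le\eta. \tag{4}$$

For continuous $w$, two applications of (ii) give
$$v(\bar c+w)=\lim v(c+u^n+w)\le\lim\mu^n(c+u^n+w)=v(\bar c)+\mu(w).$$
For l.s.c. $w$, take continuous $w^j\uparrow w$ with $\|w^j\|\le\eta$. Then $u+w^j\xrightarrow{l\text{-}p}u+w$, so (4) passes to the limit by (ii). Finally, by the Vitali–Carathéodory theorem a Borel $w$ has l.s.c. majorants $w'$ with $\|w'\|\le\eta$ and $\mu(w')$ arbitrarily close to $\mu(w)$. Since $v$ is monotone, (4) follows.

Let $f$ be a bounded Borel function on $\hat T$ whose integral is nonpositive for every member of $\Pi$. For small $t>0$, (4) gives
$$v(\bar c)\le v(\bar c-tf)\le v(\bar c)-t\mu(f),$$
so $\mu(f)\le0$. Take first $f=1_{\hat T\setminus T}$. Then take $f=h\wedge j$ for $h\in H$, extended by zero, and let $j\to\infty$. This shows $\mu\in\Pi$.

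Finally, (4) with $w=-t(\bar c\wedge j)$ and small $t>0$ gives
$$(1-t)v(\bar c)\le v(\bar c+w)\le v(\bar c)-t\mu(\bar c\wedge j).$$
Thus $\mu(\bar c\wedge j)\le v(\bar c)$ for all $j$, and $\mu$ is a minimizer.

(iii)⇒(i). Take $u^n=u$ and a minimizing sequence. □

**Corollary 1.** *A nonempty set $\Pi$ of the form (1) is compact if and only if every bounded continuous cost has a minimizer in $\Pi$.*

*Proof.* If minimizers exist, apply (iii) with $\delta=\infty$ and $c=u^n=0$. The converse is clear. □

In contrast to [14, Theorem 2], neither semicontinuity of the objective nor compactness of the constraint sets has been assumed.

**Example 1.** Lipschitz costs do not suffice in Corollary 1. Take one stage, a fixed initial state, $x\in[0,1]$ and $s_2\in\{0,1\}$. Let $s_2=1$ have probability $\frac12+\frac12\sqrt x\sin(1/x)$ for $x>0$, and probability $0$ for $x=0$. The set of flows is not compact.

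Let $c(x,s_2)$ be Lipschitz. If $c(0,0)=c(0,1)$, the expected cost is continuous in $x$. Otherwise it is continuous on $(0,1]$ and takes values there below its limit at $0$. In both cases the minimum is attained.

## 4 Necessary and Sufficient Continuity Conditions

We return to the model of Section 2. It is called *solvable* if every bounded continuous cost has an optimal strategy.

**Definition 2.** *The model has the uniform Lusin property if for all $k$ and $\varepsilon>0$ there is a universally measurable set $F_k\subset\mathbb S_k$ such that*

*(i) $\nu(F_k)\ge1-\varepsilon$ for all $\nu\in M_k$;*

*(ii) the restriction of $D_k$ to $F_k$ is compact-valued and upper semicontinuous;*

*(iii) the restriction of $P_k$ to $\{(s,x):s\in F_k,\ x\in D_k(s)\}$ is weakly continuous.*

For $F_k=\mathbb S_k$ this is Schäl's weak continuity condition. With closed $F_k$ it is a form of Balder's hypotheses; compare [7, Assumptions A.2 and B].

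To prove necessity we assume that there is always a choice.

**(A)** Each $\mathbb A_k$ has a finite open cover such that no set $D_k(s)$ is contained in a single member of the cover.

This holds if $D_k(s)=\mathbb A_k$ and $\mathbb A_k$ has at least two points. It also holds if $\mathbb A_k$ is compact and the diameters of the sets $D_k(s)$ are bounded away from zero.

It is convenient to record a decision together with the distribution it produces. Put $Y_k=\hat{\mathbb A}_k\times\mathcal P(\hat{\mathbb S}_{k+1})$ and
$$E_k=\{(s,x,P_k(\cdot\mid s,x)):\ s\in\mathbb S_k,\ x\in D_k(s)\}\subset\hat{\mathbb S}_k\times Y_k .$$
This set is Borel. As $Y_k$ is compact, conditions (ii) and (iii) together say precisely that
$$E_k\cap(F_k\times Y_k)\ \text{ is closed in }\ F_k\times Y_k. \tag{5}$$

The *lift* $\tilde\lambda$ of a measure $\lambda$ on $\operatorname{gr}D_k$ is its image on $E_k$. The lifts of the members of $\Lambda_k$ form the set $\tilde\Lambda_k$ of all probability measures on $E_k$ with marginal in $M_k$. For continuous $u$ on $\hat T_k$, the function $(s,x,p)\mapsto\int u(s,x,\cdot)\,dp$ is continuous. Therefore
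$$\tilde\lambda^n\to\tilde\lambda\quad\Longrightarrow\quad\lambda^n\otimes P_k\to\lambda\otimes P_k. \tag{6}$$

The next lemma derives (5) from compactness of $\tilde\Lambda_k$.

**Lemma 2.** *Let $X,Y$ be compact metric spaces and let $M\subset\mathcal P(X)$ be nonempty, compact and convex. Let $E\subset X\times Y$ be Borel with $\nu(\operatorname{pr}E)=1$ for all $\nu\in M$. Suppose that the set $\tilde\Lambda$ of probability measures on $E$ with marginal in $M$ is compact.*

*Then there is an analytic set $Z$, null for all $\nu\in M$, with the following property. For every $\varepsilon>0$ there is a compact $K\subset X$ such that $\nu(K)\ge1-\varepsilon$ for all $\nu\in M$, and $E\cap((K\setminus Z)\times Y)$ is closed in $(K\setminus Z)\times Y$.*

*Proof.* Let $\mathcal L$ be the set of nonnegative measures on $X\times Y$ whose marginal is majorized by a member of $M$. It is compact and convex, and it contains all restrictions of its members to Borel sets. The selection theorem gives
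$$\nu(\operatorname{pr}\Gamma)\le\sup_{\lambda\in\mathcal L}\lambda(\Gamma)\qquad(\nu\in M,\ \Gamma\text{ Borel}). \tag{7}$$
It also shows that each $\lambda\in\mathcal L$ carried by $E$ is majorized by a member of $\tilde\Lambda$, since the missing mass can be placed on $E$. Hence limits of such measures are carried by $E$.

If $\lambda^n\to\lambda$ in $\mathcal L$, every cluster point of the restrictions $\lambda^n|_E$ is thus carried by $E$ and majorized by $\lambda$. Consequently the affine function $\lambda\mapsto\lambda(E)$ is upper semicontinuous on $\mathcal L$.

On a compact convex subset of a locally convex space, an upper semicontinuous affine function is the limit of a decreasing net of functions of the form "continuous linear functional plus constant" [1, Corollary I.1.4]. As $\mathcal L$ is metrizable, a sequence suffices. So there are $\psi_n\in C(X\times Y)$ and constants $t_n$ with
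$$\lambda(\psi_n)+t_n\downarrow\lambda(E)\qquad(\lambda\in\mathcal L).$$
Taking $\lambda=0$ shows $t_n\downarrow0$, and we may assume $t_n\le4^{-n}$. Applying the inequalities to restrictions of $\lambda$, we obtain
$$\lambda\big((1_E-\psi_n)^+\big)\le4^{-n},\qquad\lambda\big((\psi_{n+1}-\psi_n)^+\big)\le4^{-n}. \tag{8}$$
The first bound, together with $\lambda(\psi_n)\to\lambda(E)$, gives $\psi_n\to1_E$ in $L^1(\lambda)$ for every $\lambda\in\mathcal L$.

By (7) and the second bound, the compact sets
$$K_j=X\setminus\bigcup_{n\ge j}\operatorname{pr}\{\psi_{n+1}>\psi_n+2^{-n}\}$$
satisfy $\nu(K_j)\ge1-2^{1-j}$ for all $\nu\in M$. On $K_j\times Y$ the functions $\psi_n+2^{1-n}$, $n\ge j$, decrease. On this set $\psi=\limsup\psi_n$ is therefore a limit and is upper semicontinuous.

It follows that $\psi=1_E$ almost everywhere for every $\lambda\in\mathcal L$. By (7), the set $Z=\operatorname{pr}\{\psi\ne1_E\}$ is null for all $\nu\in M$. Over $K_j\setminus Z$ the set $E$ coincides with $\{\psi\ge1\}$, which is relatively closed. □

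The converse of (6) is false in general, since oscillations of the kernel can average out. Under (A), however, the decision maker can select the oscillations of one sign. This is the idea of the next lemma.

Let $O_1,\dots,O_J$ be the cover in (A) at stage $k$. Fix continuous $b_i\ge0$ on $\mathbb A_k$ with $\sum b_i=1$ and $b_i=0$ outside $O_i$. Choose universally measurable selections $\pi_i(s)\in D_k(s)\setminus O_i$. Write $P_kg(s,x)=\int g\,dP_k(\cdot\mid s,x)$.

**Lemma 3.** *Assume (A). Suppose that $\Lambda_k$ is compact and that $\lambda\mapsto\lambda(b_i\,P_kg)$ is continuous on $\Lambda_k$ for all $i$ and all $g\in C(\hat{\mathbb S}_{k+1})$. Then $\tilde\Lambda_k$ is compact.*

*Proof.* Let $\lambda^n\to\lambda$ in $\Lambda_k$. It suffices to show $\tilde\lambda^n\to\tilde\lambda$. Fix $g$, an index $i$, a bounded continuous $\varphi$ on $\mathbb S_k\times\mathbb A_k$, and a sign. Put $\Delta=\pm(P_kg-\varphi)$.

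Let $\rho^n$ be the image of $\lambda^n$ under the map which keeps $(s,x)$ if $\Delta(s,x)>0$ and replaces it by $(s,\pi_i(s))$ otherwise. Then
$$\rho^n\in\Lambda_k,\qquad\rho^n(b_i\Delta)=\lambda^n(b_i\Delta^+),\qquad b_i\rho^n\le b_i\lambda^n .$$
If $\rho^n\to\rho$ along a subsequence, then $b_i\rho\le b_i\lambda$. By the continuity hypothesis,
$$\rho^n(b_i\Delta)\to\rho(b_i\Delta)\le\lambda(b_i\Delta^+).$$
Since $\Lambda_k$ is compact, $\limsup\lambda^n(b_i\Delta^+)\le\lambda(b_i\Delta^+)$. Summing over $i$ and both signs gives
$$\limsup_n\lambda^n(|P_kg-\varphi|)\le\lambda(|P_kg-\varphi|). \tag{9}$$
The right-hand side can be made arbitrarily small by the choice of $\varphi$.

Now let $\Phi$ be bounded and Lipschitz on $\hat{\mathbb S}_k\times\hat{\mathbb A}_k\times\mathbb R^r$. Replacing each $P_kg_j$ by such a $\varphi_j$, we see from (9) that
$$\int\Phi(s,x,P_kg_1,\dots,P_kg_r)\,d\lambda^n\to\int\Phi(s,x,P_kg_1,\dots,P_kg_r)\,d\lambda .$$
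The functions $\Phi(s,x,p(g_1),\dots,p(g_r))$ are dense in $C(\hat{\mathbb S}_k\times Y_k)$ by the Stone–Weierstrass theorem. Hence $\tilde\lambda^n\to\tilde\lambda$. □

**Theorem 2.** *For a finite-horizon model satisfying (A), the following are equivalent.*

*(a) The model is solvable.*

*(b) $v(c^n)\to v(c)$ for all uniformly bounded Borel costs with $c^n\xrightarrow{l\text{-}p}c$.*

*(c) The set $\Pi$ of flows is compact.*

*(d) All sets $\tilde\Lambda_k$ are compact.*

*(e) The model has the uniform Lusin property.*

*In (e) one can take $F_k=K_k\setminus Z_k$, where $K_k$ is closed, and $Z_k$ is independent of $\varepsilon$ and has probability zero under every admissible strategy. Without (A) one still has (a)⇔(b)⇔(c)⇐(d)⇔(e).*

*Proof.* The equivalence of (a), (b) and (c) follows from Theorem 1 and Corollary 1.

(d)⇒(c). Given a sequence of flows, pass to a subsequence along which the lifts converge at every stage. By (6) the flows converge to a measure satisfying (F1). Condition (F2) is preserved in the limit.

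(d)⇒(e). The set $M_k$ is convex, and it is compact as an image of $\tilde\Lambda_k$. Lemma 2, applied to $E_k\subset\hat{\mathbb S}_k\times Y_k$, gives (5) with sets $F_k$ of the stated form.

(e)⇒(d). The set $M_1$ is compact. Suppose that $M_k$ is compact, and let $\rho$ be a limit of members of $\tilde\Lambda_k$ on $\hat{\mathbb S}_k\times Y_k$. Its marginal lies in $M_k$, so $\rho(F_k\times Y_k)\ge1-\varepsilon$. The closure $C$ of $E_k\cap(F_k\times Y_k)$ satisfies $\rho(C)\ge1-\varepsilon$ by the portmanteau theorem. By (5), $C\cap(F_k\times Y_k)\subset E_k$. Hence $\rho(E_k)\ge1-2\varepsilon$ for all $\varepsilon$, and $\tilde\Lambda_k$ is compact. By (6), $M_{k+1}$ is compact too, and we proceed by induction.

(c)⇒(d), under (A). The set $\Lambda_k$ is compact as an image of $\Pi$. Let $\lambda^n\to\lambda$ in $\Lambda_k$. Every subsequence of $\lambda^n\otimes P_k$ has a cluster point which is a component of a flow and has marginal $\lambda$. Thus $\lambda^n\otimes P_k\to\lambda\otimes P_k$. Integrating $b_i(x_k)g(s_{k+1})$ verifies the remaining hypothesis of Lemma 3. □

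**Corollary 2.** *Under (A), a finite-horizon model is solvable if and only if the set of strategic measures, that is, of laws of $(s_1,x_1,\dots,s_{m+1})$ under admissible strategies, is compact.*

*Proof.* The uniform Lusin property passes to the model with histories as states: take the histories whose last state lies in $F_k$. For that model, (e)⇒(c) gives compactness of the strategic measures. Conversely, $\Pi$ is a continuous image of this set. □

Thus solvability for sums of continuous stage costs already implies solvability for every l.s.c. function of the trajectory which is bounded below.

**Example 2.** Let $x_1\in[0,1]$ and $s_2=(x_1,U)$, with $U$ uniform on $[0,1]$. Let $s_3=1_B(x_1+U)$ for an arbitrary Borel set $B$, and let $x_2\in\{0,1\}$ have no effect on the states. The second kernel may be discontinuous in $x_1$ at every point, for every value of $U$.

Choose a closed set $C\subset[0,2]$ of measure at least $2-\varepsilon$ on which $1_B$ is continuous. Then $F_2=\{(x,u):x+u\in C\}$ satisfies Definition 2. So stability does not even require continuity in earlier decisions.

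**Example 3.** Assumption (A) cannot be omitted. Let $x_1\in\{0,1,\frac12,\frac13,\dots\}$ and $s_2=(x_1,U)$. Let $s_3$ be the $j$-th binary digit of $U$ if $x_1=1/j$, and an independent fair bit if $x_1=0$. The law of $(s_2,s_3)$ is continuous in $x_1$. Hence the model is solvable if $\mathbb A_2$ is a singleton.

If instead $\mathbb A_2=\{0,1\}$, the cost $x_1+|x_2-s_3|$ has the unattained infimum $0$. The uniform Lusin property is the same for both models, so it fails for both.

The characterization survives when the same cost must be used at every stage of an infinite horizon.

**Theorem 3.** *Let $\mathbb S,\mathbb A,D,P$ be independent of $k$, assume (A), and fix $\nu_1$ and $0<\beta<1$. The criterion*
$$\mathbb E\sum_{k\ge1}\beta^{k-1}c(s_k,x_k,s_{k+1})$$
*has an optimal strategy for every bounded continuous $c$ if and only if the uniform Lusin property holds at every stage.*

*Proof.* Let $\mathcal O$ be the set of occupation measures $(1-\beta)\sum\beta^{k-1}\mu_k$. Under the Lusin property all $\tilde\Lambda_k$ are compact. A diagonal argument, (6) and the construction in Lemma 1 show that $\mathcal O$ is compact. So optimal strategies exist.

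Conversely, suppose that optimal strategies exist. The set $\mathcal O$ consists of the probability measures $\lambda\otimes P$ such that $\lambda$ is carried by $\operatorname{gr}D$ and has state marginal $(1-\beta)\nu_1+\beta\lambda P$. To realize such a measure, disintegrate $\lambda$ into a stationary strategy and iterate this equation. Hence $\mathcal O$ has the form (1), and it is compact by Corollary 1.

We show by induction that $\tilde\Lambda_k$ is compact. Suppose that this holds at the stages $j<k$, so that $M_k$ is compact. A limit of members of $\Lambda_k$ on $\hat{\mathbb S}\times\hat{\mathbb A}$ is majorized by a multiple of the $(s,x)$-marginal of a member of $\mathcal O$. It is therefore carried by $\operatorname{gr}D$, and $\Lambda_k$ is compact.

Let $\lambda_k^n\to\lambda_k$ in $\Lambda_k$ and fix $i$. Realize $\lambda_k^n$ by a strategy which, after stage $k$, almost surely uses $\pi_i$. Along a subsequence, the lifts $\tilde\lambda^n_j$ converge for $j<k$, and the occupation measures $\lambda^n\otimes P$ converge to some $\lambda\otimes P\in\mathcal O$. The identity
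$$b_i\lambda^n=(1-\beta)\sum_{j\le k}\beta^{j-1}\,b_i\lambda_j^n$$
passes to the limit. Integrating $b_i(x)g(s')$ against the occupation measures therefore gives
$$\sum_{j\le k}\beta^{j-1}\lambda_j^n(b_i\,Pg)\to\sum_{j\le k}\beta^{j-1}\lambda_j(b_i\,Pg).$$
The terms with $j<k$ converge by (6), hence so does the last one. The argument applies to every subsequence, so Lemma 3 shows that $\tilde\Lambda_k$ is compact. The implication (d)⇒(e) of Theorem 2 completes the proof. □

## 5 Stability of Multistage Problems under Estimation

We now approximate the probability measures. Consider a finite-horizon model with $D_k(s)=\mathbb A_k$ which has the uniform Lusin property. If every $\mathbb A_k$ has at least two points, this means simply that the model is solvable. The sets $\mathbb A_k$ are then compact.

We allow constraints $x_k\in G_k(s_k)$ to be imposed afterwards. They are called *continuous* if $G_k$ has nonempty compact values and is continuous in the Hausdorff metric. The resulting optimal value is denoted by $v(c,G)$.

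The kernels and the initial distribution are unknown. We make two assumptions on the data and the discretization.

**(B1)** We observe $N$ independent trajectories generated by one strategy. Given the history, its decision $x_k$ has a density with values in $[\alpha,1/\alpha]$ with respect to a known probability measure $\sigma_k$. Neither the strategy nor $\alpha>0$ need be known.

**(B2)** For each $N$, the spaces $\mathbb S_k$ and $\mathbb A_k$ are partitioned, independently of the data, into finitely many Borel cells. The maximal diameter of the cells tends to zero in the metrics of Section 2. With $\ell_N$ the number of cell paths $(C_1,B_1,\dots,B_m,C_{m+1})$,
$$\gamma_N:=\prod_{k=1}^m\min_{B}\sigma_k(B)>0,\qquad\frac{\ell_N+\log N}{N\gamma_N^2}\to0 .$$

If the $\sigma_k$ have full support, (B2) is achieved by refining slowly enough.

A *node* of depth $k\in\{0,\dots,m\}$ is a sequence $a=(C_1,B_1,\dots,C_k,B_k)$ of state and decision cells. In the *empirical scenario tree*, the transition probability $\hat p(C\mid a)$ is the relative frequency of $s_{k+1}\in C$ among the trajectories passing through $a$. At unvisited nodes it is arbitrary. Costs are evaluated at fixed representatives of the cells. A decision cell $B$ is *permitted* in the state cell $C$ if $C\times B$ meets $\operatorname{gr}G_k$.

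A tree strategy $\tau$ chooses $B_k$, possibly at random, as a function of the preceding cells. It is executed in the true model by drawing $x_k$ from $\sigma_k(\cdot\mid B_k)$, and the resulting flow is denoted by $\mu^\tau$. Backward induction over the permitted cells yields the optimal value $\hat v_N$ of the empirical tree and an optimal tree strategy $\tau_N$.

**Theorem 4.** *Let the unconstrained finite-horizon model have the uniform Lusin property, and assume (B1) and (B2). With probability one, the following hold simultaneously for all bounded continuous costs $c$ and all continuous constraints $G$.*

*(i) $\hat v_N\to v(c,G)$.*

*(ii) Every subsequence of $(\mu^{\tau_N})$ has a further subsequence converging to the flow of an optimal strategy for $(c,G)$.*

*In particular, the true expected cost of $\tau_N$ tends to $v(c,G)$, and the expected distance of $x_k$ from $G_k(s_k)$ tends to zero.*

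*Proof. Step 1: comparison with true flows.* Let $Q$ be the law of an observed trajectory. Let $Q^\circ$ be the law obtained when all densities in (B1) equal one. Then $\alpha^mQ^\circ\le Q\le\alpha^{-m}Q^\circ$.

Identify nodes with events. Put $p(C\mid a)=Q(s_{k+1}\in C\mid a)$, and define $p^\circ$ from $Q^\circ$ in the same way, with a common convention at null nodes. Let $R_\tau$, $R^\circ_\tau$ and $\hat R_\tau$ be the laws of the cell path under $\tau$ in the trees with transitions $p$, $p^\circ$ and $\hat p$.

When $\tau$ is executed, the law of the trajectory up to $s_{k+1}$ has the $Q^\circ$-density
$$\prod_{j\le k}\frac{\tau(B_j\mid C_1,B_1,\dots,C_j)}{\sigma_j(B_j)}\le\frac1{\gamma_N}.$$
This density is constant on each node of depth $k$. Summing over these nodes, and writing $z_k=(s_k,x_k,s_{k+1})$, we get
$$\mu_k^\tau=\sum_aR_\tau^\circ(a)\,Q^\circ(z_k\in\cdot\mid a).$$
Define analogously
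$$\xi_k^\tau=\sum_aR_\tau(a)\,Q(z_k\in\cdot\mid a).$$
Conditional probabilities under $Q$ and $Q^\circ$ differ by a factor of at most $\alpha^{-2m}$. With $\kappa=2\alpha^{-2m(m+1)}$ it follows that
$$\kappa^{-1}\mu^\tau\le\xi^\tau\le\kappa\mu^\tau,\qquad R_\tau(a)\le\kappa\,Q(a)/\gamma_N. \tag{10}$$

*Step 2: cluster points are flows.* Consider any sequence of tree strategies, one for each $N$. A node of depth $k$ is determined before $s_{k+1}$ is drawn, so $\xi_k^\tau$ has the form $\lambda\otimes P_k$. By (10), the lift of $\lambda$ is at most $\kappa$ times a member of $\tilde\Lambda_k$. This set is compact by Theorem 2, so every cluster point of the lifts is carried by $E_k$. By (6), every subsequence of $(\xi^\tau)$ has a further subsequence converging to a measure which satisfies (F1).

On products of cells, $\xi_k^\tau$ agrees with the law of $(C_k,B_k,C_{k+1})$ under $R_\tau$. Thus (F2) holds on cells. As their diameters tend to zero, it holds for the limit, which is therefore a flow. If only permitted cells are used, the limit satisfies the constraints $G$, because $\operatorname{gr}G_k$ is closed.

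*Step 3: every flow $\mu$ satisfying $G$ is such a limit.* We construct the decision rules stage by stage, using only permitted cells. Suppose that the first $k-1$ rules have been chosen for each $N$ so that $\xi_j^\tau\to\mu_j$ for $j<k$.

Let $\eta^N$ be the $\mathbb S_k$-marginal of $\xi_{k-1}^\tau$, with $\eta^N=\nu_1$ if $k=1$. By Skorokhod's representation there are random variables $s^N\to s$ and $x$ such that $s^N$ has law $\eta^N$ and $(s,x)$ has law $\lambda_k$. Let $x^N$ be a measurably chosen point of $G_k(s^N)$ nearest to $x$. Continuity of $G_k$ gives $x^N\to x$.

In the state cell $C$, choose $B$ with probability $\Pr(x^N\in B\mid s^N\in C)$. If $\eta^N(C)=0$, choose any permitted cell. The $(s,x)$-marginal of $\xi_k^\tau$ now agrees on cells with the law of $(s^N,x^N)$, so it converges to $\lambda_k$. By Step 2, $\xi_k^\tau\to\lambda_k\otimes P_k=\mu_k$.

*Step 4: the sampling error.* Let $q$ be the law of the cell path under $Q$, and let $\hat q$ be its empirical counterpart. For every node,
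$$Q(a)\,\|\hat p(\cdot\mid a)-p(\cdot\mid a)\|_1\le2\sum_C|\hat q(a,C)-q(a,C)| .$$
Replace the transition probabilities one stage at a time and use (10). With the sum taken over the nodes of all depths, this gives for every $\tau$
$$\|\hat R_\tau-R_\tau\|_1\le\sum_aR_\tau(a)\,\|\hat p(\cdot\mid a)-p(\cdot\mid a)\|_1\le\frac{2(m+1)\kappa}{\gamma_N}\,\|\hat q-q\|_1 .$$
Hoeffding's inequality, applied to each set of cell paths, yields
$$\Pr(\|\hat q-q\|_1\ge t\gamma_N)\le2^{\ell_N}\exp(-Nt^2\gamma_N^2/2).$$
By (B2) this is summable for every $t>0$. Hence $\sup_\tau\|\hat R_\tau-R_\tau\|_1\to0$ on an event of probability one which does not depend on $c$ or $G$.

*Step 5: conclusion.* We work on this event. If $\xi^\tau$ converges to a flow $\mu$, then the cost of $\tau$ in the empirical tree converges to $\mu(c)$. This follows from Step 4, since moving mass to the cell representatives does not change weak limits. Step 3 therefore gives $\limsup\hat v_N\le v(c,G)$.

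By Step 2, every subsequence has a further subsequence along which $\xi^{\tau_N}$ converges to a flow $\mu$ satisfying $G$. Along it, $\mu(c)=\lim\hat v_N\le v(c,G)$. So $\mu$ is optimal, and (i) follows.

As $\Pi$ is compact, we may also assume $\mu^{\tau_N}\to\mu'\in\Pi$. By (10), $\mu'\le\kappa\mu$. Lemma 1 shows that both $\mu'$ and $\mu''=(\kappa\mu-\mu')/(\kappa-1)$ are flows satisfying $G$. The optimal flow $\mu$ is a convex combination of them with positive weights. Hence $\mu'$ is optimal, which proves (ii). □

For $G_k=\mathbb A_k$, assertion (ii) implies solvability. Among unconstrained models with at least two decisions per stage, the hypothesis on the model therefore cannot be weakened.

The finite models in [11, 17] pool all transitions from a state cell, whatever the preceding history. Beyond weakly continuous kernels this can fail, even for a Markov model and unlimited data.

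**Example 4.** Let $x_1\in[0,1]$. Put $s_2=x_1$ with probability $1-x_1$, and $s_2=-e^{-1/x_1}$ with probability $x_1$. Let $s_3=1_{\{s_2<0\}}$, and let $x_2\in\{0,1\}$ have no effect. Removing the interval $(-e^{-1/\varepsilon},0)$ from $\mathbb S_2=[-1,1]$ verifies Definition 2. The cost $x_1-s_3$ has expectation zero under every strategy.

Let the observed decisions be independent and uniform, and let $C=(-r,r)$ be a state cell. Its negative part has probability $1/(2\log^2r)$, and its nonnegative part has probability at most $r$. The pooled probability of passing from $C$ to $s_3=1$ thus tends to one as $r\to0$. The decision cell $[0,r)$ leads to $C$ with certainty. So the values of the pooled models tend to $-1$, whereas by Theorem 4 the values of the scenario trees tend to the true value $0$.
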